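# On the trade-off between continuous variables and constraints in multi-type railway capacity models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goossens, van Hoesel and Kroon gave two main formulations of the edge capacity problem that underlies line planning with several train types. One is compact and uses $n$ rerouting variables. The other uses none, but can have exponentially many constraints. We determine what can lie between them, among all formulations that keep the capacity variables and add continuous variables. Saving $j$ variables is always possible at the price of a factor $O(2^j)$ in the number of constraints. A random construction shows that this exponent is optimal up to a constant factor. It gives two-type instances on outerplanar networks, with arbitrary integer capacities and demands $n^{O(\log\log n)}$, in which every formulation with at most $n-j$ additional variables has more than $2^{j/300}$ constraints, for all $300\le j\le n$. For two types on a tree, in contrast, $\varepsilon n$ additional variables and polynomially many constraints suffice for every fixed $\varepsilon>0$.

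*Keywords:* Integer programming; Extended formulations; Matrix rigidity; Railway transportation

## 1. Introduction

A railway operator that runs both fast and slow trains can let the two services share their passengers. Travellers for whom there is no room in an intercity train may use the regional trains along the same route. A line planning model that exploits this must describe which combinations of capacities are sufficient, and the size of that description affects every model built on it. For line planning models in general, see [10,12].

Goossens et al. [3] isolated this question as the edge capacity problem (ECP). They replaced a multi-commodity flow model by two equivalent ones. The model $\mathrm{IP}_{XY}$ has a linear number of constraints and, besides the capacities, one rerouting variable for each of the $n$ connections of the faster types. These variables may be taken to be continuous. The model $\mathrm{IP}_X$ has no rerouting variables and performed better in their experiments, but its number of constraints can be exponential. It is natural to look for a model with the advantages of both, for instance one in which a variable serves a whole group of connections.

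In this paper we show that such models exist for two train types on trees, but not in general. On a chain of passing loops with randomly chosen routes, two types and sufficiently large demands, every formulation that saves $j\ge 300$ of the $n$ variables needs more than $2^{j/300}$ constraints (Theorem 4.8). Plain elimination of variables is thus optimal up to the constant in the exponent. The additional variables are assumed to be continuous, but their meaning and all coefficients are arbitrary. The formulation only has to be correct for integer capacities between zero and twice the demand.

Earlier bounds on formulations concern other parameters. Kaibel and Weltge [7] prove exponential bounds when there are no additional variables. Eliminating $k$ continuous variables from $m$ inequalities leaves at most $m^{k+1}$ inequalities, so a bound $m_0$ of their kind implies $m\ge m_0^{1/(k+1)}$. For our instances this yields only a constant once $k\ge n/2$. Extension complexity, going back to Yannakakis [13], allows any number of continuous variables. So do the bounds on the number of integer variables of Hildebrand et al. [6] and Cevallos et al. [2]. Neither approach applies here, because $\mathrm{IP}_{XY}$ is already compact.

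We instead connect the number of continuous variables to matrix rigidity, a notion due to Valiant [11]. A small formulation forces the incidence matrix of the routes to be close to a matrix of low rank plus a sparse matrix. That random 0/1 matrices are rigid over the reals for ranks up to a small fraction of $n$ is classical [9]. We need a form of rigidity that tolerates small errors and holds up to rank $n-300$. Odlyzko's bound [8] on the number of 0/1 points in a subspace, combined with a union bound, loses a factor $\log(2n/j)$ at rank $n-j$. We remove this loss by applying a Halász-type inequality [4,5] at several scales.

Section 2 describes the problem. Section 3 contains the upper bounds and Section 4 the lower bounds. They are compared in Section 5.

## 2. Modelling

### 2.1. The edge capacity problem

We use the model of [3]. Every station of the track graph $G=(V,E)$ has a type, and trains of type $t$ halt at the stations of type at least $t$. A *type edge* $f$ of type $t$ joins two consecutive stops of such trains along a simple path $R(f)\subseteq E$, its *route*. The type edges of type 1 are the track edges. Each route of type $t>1$ is a concatenation of routes of type $t-1$. A route that contains both ends of a type edge also contains the route of that edge.

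Let $E^T$ be the set of type edges. For $e$ of type $t$, let $F(e)$ be the set of type edges $f$ of type $t+1$ with $R(e)\subseteq R(f)$. The integer $\tilde H(e)$ counts the travellers who use $e$ when everyone takes the highest possible types along the prescribed path.

The ECP assigns to each $e\in E^T$ a capacity $x(e)$ from a set $\mathcal C\subseteq\{0,1,2,\dots\}$. The objective function plays no role in this paper. By [3, Theorem 4.16 and Lemma 4.17], $x$ is *feasible* exactly if there are real numbers $y_e\ge0$, with $y_e=0$ on the track edges, such that

$$x(e)+y_e\ \ge\ \tilde H(e)+\sum_{f\in F(e)}y_f\qquad\forall e\in E^T. \tag{1}$$

This is the model $\mathrm{IP}_{XY}$. Write $(z)^+=\max\{0,z\}$. For two types, feasibility amounts to

$$x(e)\ \ge\ \tilde H(e)+\sum_{f\in F(e)}\bigl(\tilde H(f)-x(f)\bigr)^+\qquad\forall e\in E. \tag{2}$$

Expanding (2) into one linear inequality for each subset of $F(e)$ gives the capacity-subset constraints of $\mathrm{IP}_X$.

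### 2.2. Definitions and notation

Let $N=|E^T|$ and $n=|E^T\setminus E|$. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1.** A *$(k,m)$-formulation* of an instance consists of $m$ real affine functions $\varphi_1,\dots,\varphi_m$ on $\mathbb R^{E^T}\times\mathbb R^k$ with the following property. A vector $x\in\mathcal C^{E^T}$ is feasible if and only if some $y\in\mathbb R^k$ satisfies $\varphi_i(x,y)\ge0$ for all $i$.

An equation counts as two inequalities, and the restrictions $x(e)\in\mathcal C$ are not counted. Nothing is required of the linear relaxation. The model $\mathrm{IP}_{XY}$ is an $(n,N+n)$-formulation, and $\mathrm{IP}_X$ has $k=0$.

## 3. Formulations with fewer variables

The obvious way to save variables is to eliminate them.

**Lemma 3.1 (Elimination).** *For any number of types and any $0\le j\le n$, every instance has an $(n-j,m)$-formulation with $m\le2^{j+1}N$.*

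**Proof.** Choose $J\subseteq E^T\setminus E$ with $|J|=j$. Put $\hat y_e=y_e$ for $e\notin J$. From the highest type downwards, define

$$\hat y_e=\Bigl(\tilde H(e)-x(e)+\sum_{f\in F(e)}\hat y_f\Bigr)^+\qquad\forall e\in J.$$

By induction, every solution of (1) has $y\ge\hat y$. In the constraints for $e\notin J$, the variables of $J$ occur only on the right-hand side. Hence given values outside $J$ extend to a solution exactly if $\hat y$ satisfies these constraints.

For $J'\subseteq J$, define $\hat y^{J'}$ by the same recursion, with $(z)^+$ replaced by $z$ on $J'$ and by $0$ on $J\setminus J'$. This vector is an affine function of the remaining variables. It is at most $\hat y$, with equality for $J'=\{e\in J:\hat y_e>0\}$. So each remaining constraint is equivalent to $2^j$ linear ones. In addition there are $n-j$ sign constraints. □

New variables can do much better than this.

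**Example 3.2.** In a two-type instance, suppose that all $n$ routes of type 2 share one track edge $e$ and are otherwise edge-disjoint. Keeping only half of the rerouting variables turns the constraint for $e$ into $2^{n/2}$ constraints. Instead, pair the routes, and give each pair a variable that bounds the sum of its two terms in (2). This also takes $n/2$ variables, but only four constraints per pair.

The idea of the example works on every tree.

**Theorem 3.3.** *Consider a two-type instance whose track graph is a tree. For every integer $d\ge1$ it has a $(k,m)$-formulation with $k\le2n/d$ and $m\le2^{d+1}n+|V|^{2d+1}$.*

**Proof.** Use the standard centroid decomposition: remove a station that leaves components of at most half the size, and repeat in each component. Every track edge lies in at most $\log|V|$ of the resulting subtrees.

Assign each route of type 2 to the smallest of these subtrees that contains it. The route passes through the centroid of that subtree, which cuts it into at most two *legs*. Root each subtree at its centroid, and list its legs in depth-first order of their far ends. The legs through any one track edge then form an interval of the list.

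Cut each list into consecutive groups of $d$ legs, leaving fewer than $d$ at the end. There are at most $2n/d$ groups. Give a leg of $f$ the value $(\tilde H(f)-x(f))^+$. For each group, introduce a variable that is at least the total value of its legs. This takes $2^d$ inequalities per group.

The legs through a track edge $e$ consist of complete groups and at most $2d\log|V|$ further legs. In (2), replace the complete groups by their variables and expand the other terms. This gives at most $|V|^{2d}$ inequalities for $e$. □

## 4. Lower bounds for the edge capacity problem

### 4.1. Chains of passing loops

Let $A$ be an $M\times n$ matrix with entries in $\{0,1\}$, and let $h$ be a positive integer. The instance $I(A,h)$ is defined as follows.

- There are stations $s_0,\dots,s_M$. For each $i\in[M]$, the stations $s_{i-1}$ and $s_i$ are joined by two paths of two track edges, one through a station $b_i^0$ and one through a station $b_i^1$.
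- Terminal stations $t_1,\dots,t_n$ are each joined to $s_M$ by a track edge.
- The stations $s_0,t_1,\dots,t_n$ have type 2, and all others have type 1.
- For $f\in[n]$ there is an edge $\{s_0,t_f\}$ of type 2, also denoted by $f$. In loop $i$ its route passes through $b_i^{A_{if}}$.
- Between the ends of every type edge, $h$ passengers travel in each direction along its route. Thus $\tilde H(e)=h$ for all $e\in E^T$.
- The set $\mathcal C$ is any set of non-negative integers containing $\{0,1,\dots,2h\}$.

The track graph is outerplanar and $N=4M+2n$. Every route is a shortest path, and the conditions on routes in Section 2.1 hold.

For a track edge $e$, let $a^e\in\{0,1\}^n$ be the incidence vector of $F(e)$. Row $i$ of $A$ is the vector $a^e$ for $e=\{b_i^1,s_i\}$.

### 4.2. From formulations to matrix decompositions

In the proof of Theorem 3.3, each $a^e$ is written as a sum of group vectors and a sparse remainder. The next lemma shows that every formulation yields a decomposition of this kind, up to a small error.

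**Lemma 4.1 (Decomposition).** *Let $n\ge2$ and $h\ge N$, and suppose that $I(A,h)$ has a $(k,m)$-formulation with $k<n$. Then there is a subspace $U\subseteq\mathbb R^n$ of dimension at most $k$ such that, for every track edge $e$,*

$$a^e=u+v+w,$$

*where $u\in U$, the vector $v\in[0,2n]^n$ has at most $\log m$ non-zero entries, and $\|w\|_\infty\le2nN^2/h$.*

**Proof.** *The subspace.* Let $r_e$ be the unit vector of a track edge $e$ in $\mathbb R^{E^T}$. For $f\in[n]$, let $r_{f-}$ be the unit vector of $f$, and put

$$r_{f+}=-r_{f-}+\sum_{e\in R(f)}r_e .$$

Thus $r_{f+}$ moves one unit of capacity from $f$ to the track edges below it. Let $p_0$ have all entries equal to $h$, and put $p_l=p_0+hr_l$ for every index $l$ of the form $e$, $f+$ or $f-$. All these points have entries in $\{0,h,2h\}$ and satisfy (2). Moreover,

$$\sum_{e\in R(f)}p_e+(2-|R(f)|)\,p_0-p_{f+}-p_{f-}=0\qquad\forall f\in[n], \tag{3}$$

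and the coefficients in (3) add up to zero.

For each $p_l$, including $p_0$, fix a solution $q_l=(p_l,y^l)$ of the formulation. Replacing $p$ by $q$ on the left of (3) gives a vector $(0,z_f)$ with $z_f\in\mathbb R^k$. Define

$$U=\bigl\{(\langle c,z_f\rangle)_{f\in[n]}:c\in\mathbb R^k\bigr\}.$$

Then $\dim U\le k$. For every affine function $\varphi$ of $(x,y)$, the vector with entries

$$u_f=\sum_{e\in R(f)}\varphi(q_e)+(2-|R(f)|)\,\varphi(q_0)-\varphi(q_{f+})-\varphi(q_{f-}) \tag{4}$$

belongs to $U$.

*Infeasible points.* Now fix a track edge $e$, and put $\theta=\lfloor h/N\rfloor\ge h/(2N)$. For $S\subseteq[n]$, let $\Lambda(S)$ consist of the indices $f+$ for $f\in S$, the indices $f-$ for $f\notin S$, and all track edges other than $e$. It has $N-1$ elements. Consider

$$x^S=p_0+\theta\sum_{l\in\Lambda(S)}r_l-r_e .$$

Its entries are integers between $0$ and $2h$, and it violates (2) at $e$ by one unit. So no $y$ satisfies all inequalities $\varphi_i(x^S,y)\ge0$. By Farkas' lemma and Carathéodory's theorem, some non-negative combination $\psi$ of at most $k+1\le n$ of the $\varphi_i$ does not depend on $y$ and has $\psi(x^S)<0$.

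We have $\psi(p_l)\ge0$ for all $l$, and

$$h\,\psi(x^S)=\theta\sum_{l\in\Lambda(S)}\psi(p_l)+\bigl(h-\theta(N-1)+1\bigr)\psi(p_0)-\psi(p_e).$$

The coefficient of $\psi(p_0)$ is at least $\theta$. Hence $\psi(p_e)>0$. After scaling to $\psi(p_e)=1$, the values $\psi(p_l)$ for $l\in\Lambda(S)\cup\{0\}$ add up to at most $1/\theta$. By (3), it follows that $\psi(p_{f+})+\psi(p_{f-})\le1+1/\theta\le2$ for every $f$.

One of the terms of $\psi$, say the multiple of $\varphi_{i(S)}$, has value at least $1/n$ at $q_e$. All terms are non-negative at all points $q_l$. Therefore $\varphi=\varphi_{i(S)}/\varphi_{i(S)}(q_e)$ is at most $n\psi$ at these points, and

$$\varphi(q_e)=1,\qquad\sum_{l\in\Lambda(S)\cup\{0\}}\varphi(q_l)\le\frac n\theta,\qquad\varphi(q_{f+})+\varphi(q_{f-})\le2n\quad\forall f. \tag{5}$$

*A frequently used inequality.* Some family $\mathcal S$ of at least $2^n/m$ sets $S$ has a common index $i(S)$, and hence a common function $\varphi$. Let $J$ be the set of those $f$ that lie in all members of $\mathcal S$ or in none. Then $|\mathcal S|\le2^{n-|J|}$, so $|J|\le\log m$. For $f\notin J$, apply (5) to one member that contains $f$ and to one that does not. This gives $\varphi(q_{f+})+\varphi(q_{f-})\le2n/\theta$.

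Let $u$ be given by (4). Put $v_f=\varphi(q_{f+})+\varphi(q_{f-})$ for $f\in J$, and $v_f=0$ otherwise. The edge $e$ contributes exactly $a^e_f$ to (4). By (5), the other track edges and $q_0$ together contribute at most $|E|n/\theta$ in absolute value. Hence

$$|a^e_f-u_f-v_f|\le(|E|+2)\,n/\theta\le2nN^2/h.\qquad\square$$

### 4.3. A bound in terms of the number of type edges

A first consequence follows from the counting method of Alon et al. [1]. It uses Warren's theorem [14]: for $\nu\ge\ell\ge1$, any $\nu$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(4\mathrm ed\nu/\ell)^\ell$ sign patterns without zeros.

**Theorem 4.2.** *Let $n\ge30$. For all but a fraction $2^{-n^2/5}$ of the $n\times n$ matrices $A$ with entries in $\{0,1\}$, the following holds for every $h>144n^3$. Each $(k,m)$-formulation of $I(A,h)$ has*

$$k>N/180\qquad\text{or}\qquad m>2^{N/180}.$$

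**Proof.** Here $N=6n$. Suppose that $k\le r=\lfloor n/30\rfloor$ and $\log m\le n/30$. By Lemma 4.1, some real matrix $L$ of rank at most $r$ satisfies $|A_{if}-L_{if}|<1/2$ in all but at most $n^2/30$ positions. After scaling $L$ slightly, no entry equals $1/2$.

Write $L$ as the product of an $n\times r$ and an $r\times n$ matrix. The $n^2$ numbers $L_{if}-1/2$ are quadratic polynomials in $2rn$ variables. Their number of sign patterns is therefore at most

$$(4\mathrm en/r)^{2rn}\le(120\mathrm e)^{n^2/15}\le2^{0.56n^2}.$$

The matrix $A$ arises from such a pattern by changing at most $n^2/30$ entries. As the binary entropy of $1/30$ is below $0.22$, there are at most $2^{0.22n^2}$ ways to do so. This leaves at most $2^{0.78n^2}$ matrices $A$. □

### 4.4. The price of saving $j$ variables

Theorem 4.2 does not exclude a compact formulation with, say, $n/2$ additional variables. To cover the whole range, we show that a random 0/1 vector must be changed in $\Omega(j)$ entries to bring it close to a subspace of codimension $j$. From now on, $n\ge300$.

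We need two tools. The first is the usual maximum volume argument.

**Observation 4.3.** Every family of at most $n$ vectors $g_f$ in a Euclidean space of dimension $D$ has a subfamily $C$ of at most $D$ vectors such that

$$\sum_{f\in C}\langle\xi,g_f\rangle^2\ge n^{-2}\sum_f\langle\xi,g_f\rangle^2\qquad\forall\xi .$$

Indeed, choose from the family a basis of its span of maximum volume. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. The Cauchy–Schwarz inequality then gives the claim.

The second tool is a variant of the inequalities of Halász [5] and Ferber et al. [4]. Its proof uses their combination of Fourier transforms and Hölder's inequality.

**Lemma 4.4.** *Let $g_1,\dots,g_n\in\mathbb R^D$, where $D\ge1$, and let $\rho>0$. Let $C_1,\dots,C_\ell$ be disjoint subsets of $[n]$ of size $D$, such that each matrix $(g_f)_{f\in C_\tau}$ has least singular value at least $n\rho/2$. For $a$ uniform in $\{0,1\}^n$,*

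$$\Pr\Bigl[\bigl\|\textstyle\sum_fa_fg_f\bigr\|\le\rho\Bigr]\le2\,(2\ell)^{-D/4}.$$

**Proof.** We may assume that $\rho=1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^D$. Its characteristic function is $z\mapsto\exp(-\|z\|^2/2)$. Let $\chi_\tau$ be the characteristic function of $\sum_{f\in C_\tau}a_fg_f$. By independence and Hölder's inequality, the probability is at most

$$\sqrt{\mathrm e}\;\mathbb E_a\exp\Bigl(-\tfrac12\bigl\|\textstyle\sum_fa_fg_f\bigr\|^2\Bigr)\le2\,\mathbb E_\xi\prod_\tau|\chi_\tau(\xi)|\le2\prod_\tau\bigl(\mathbb E_\xi|\chi_\tau(\xi)|^{2\ell}\bigr)^{1/(2\ell)}.$$

Now $|\chi_\tau|^{2\ell}$ is the characteristic function of $\sum_{f\in C_\tau}\zeta_fg_f$. Here the $\zeta_f$ are independent, and each is the difference of two independent binomial variables with parameters $\ell$ and $1/2$. Thus $\Pr[\zeta_f=0]=\binom{2\ell}{\ell}4^{-\ell}\le(\pi\ell)^{-1/2}$. The assumption on the singular values and $\ell\le n$ give

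$$\mathbb E_\xi|\chi_\tau(\xi)|^{2\ell}\le\mathbb E_\zeta\exp\Bigl(-\frac{n^2}8\sum_{f\in C_\tau}\zeta_f^2\Bigr)\le\bigl((\pi\ell)^{-1/2}+\mathrm e^{-n^2/8}\bigr)^D\le(2\ell)^{-D/2}.$$

Substituting this above proves the lemma. □

For $1\le j\le n$, define

$$\lambda_j=\log\log(4n/j)\ge1,\qquad\delta_j=n^{-10\lambda_j}.$$

Let $\mathcal V_j$ be the set of vectors in $[0,2n]^n$ with at most $j/300$ non-zero entries.

**Lemma 4.5 (Distance to a Subspace).** *Let $300\le j\le n$, and let $K$ be a $j\times n$ matrix with orthonormal rows. For $a$ uniform in $\{0,1\}^n$,*

$$\Pr\bigl[\exists v\in\mathcal V_j:\|K(a-v)\|\le\delta_j\bigr]\le2^{-j/200}.$$

**Proof.** There are too many supports of $v$ for a direct union bound. We therefore sort the columns into levels, and record only the part of the support up to a suitable level.

*Levels.* Let $g_1,\dots,g_n$ be the columns of $K$. For $X\subseteq[n]$, consider the quadratic form $Q_X(\xi)=\sum_{f\in X}\langle\xi,g_f\rangle^2$ on $\mathbb R^j$. Note that $Q_{[n]}(\xi)=\|\xi\|^2$.

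Apply Observation 4.3 repeatedly to the columns not yet chosen. Each time, pad the subfamily to $j$ columns, or take all remaining columns if fewer are left. This partitions $[n]$ into blocks $B_1,\dots,B_b$ of size at most $j$, where $b=\lceil n/j\rceil$, such that

$$Q_{B_\tau}\ge n^{-2}\,Q_{B_\tau\cup\dots\cup B_b}\qquad\forall\tau. \tag{6}$$

For $i\ge0$, put

$$\ell_i=2^{2^i-1},\qquad\eta_i=n^{-5i},\qquad Z_i=\bigcup_{\tau\ge\ell_i}B_\tau .$$

Let $i^*$ be the largest $i$ with $\ell_i\le b$. Then $Z_0=[n]$ and $Z_{i^*+1}=\emptyset$. From $2\ell_{i^*}\le4n/j$ we get $i^*\le\lambda_j$, and hence $\delta_j\le\eta_{i^*+1}$.

The elements of $Z_i\setminus Z_{i+1}$ have *level* $i$ and *weight* $2^i$. There are at most $j\ell_{i+1}=\frac j2\,4^{2^i}$ of them. Let $\omega(S)$ be the total weight of a set $S$.

*Choosing a level.* For $S\subseteq[n]$, let $d_i(S)$ be the number of eigenvalues of $Q_{S\cup Z_i}$ that are at least $\eta_i^2$. Put $D_i(S)=d_i(S)-d_{i+1}(S)$. This integer, which may be negative, depends only on $i$ and $S\setminus Z_{i+1}$. Since $d_0(S)=j$ and $d_{i^*+1}(S)\le|S|$, we have

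$$\sum_{i=0}^{i^*}D_i(S)\ge j-|S|. \tag{7}$$

Call a pair $(i,S')$ *critical* if $0\le i\le i^*$, $S'\cap Z_{i+1}=\emptyset$, and

$$2^iD_i(S')\ge j/4+64\,\omega(S'). \tag{8}$$

We claim that if $|S|\le j/300$, then $(i,S\setminus Z_{i+1})$ is critical for some $i$. Otherwise,

$$\sum_{i=0}^{i^*}D_i(S)<\sum_{i=0}^{i^*}2^{-i}\bigl(j/4+64\,\omega(S\setminus Z_{i+1})\bigr)\le j/2+128|S|,$$

because an element of level $i'$ contributes at most $64\sum_{i\ge i'}2^{i'-i}=128$. Together with (7), this gives $|S|>j/258$, a contradiction.

For a critical pair, let $\mathcal E(i,S')$ be the event that $\|K(a-v)\|\le\delta_j$ for some $v\in[0,2n]^n$ supported in $S'\cup Z_{i+1}$. By the claim, these events cover the event in the lemma.

*One critical pair.* Fix a critical pair. Write $D=D_i(S')$, which is at least 1 by (8), and $X=S'\cup Z_{i+1}$.

We have $Q_{S'\cup Z_i}(\xi)\ge\eta_i^2\|\xi\|^2$ on a subspace of dimension $d_i(S')$. We also have $Q_X(\xi)\le\eta_{i+1}^2\|\xi\|^2$ on a subspace of dimension $j-d_{i+1}(S')$. So both inequalities hold on some subspace $W$ of dimension $D$. On $W$,

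$$Q_{Z_i}(\xi)\ge Q_{S'\cup Z_i}(\xi)-Q_X(\xi)\ge\eta_i^2\|\xi\|^2/4.$$

By (6), each of the first $\ell_i$ blocks then satisfies $Q_{B_\tau}(\xi)\ge\eta_i^2\|\xi\|^2/(4n^2)$ on $W$.

Let $\Pi$ be the orthogonal projection onto $W$, and put $\rho=n^2\eta_{i+1}$. Apply Observation 4.3 to the vectors $\Pi g_f$ with $f\in B_\tau$. It gives a subset $C_\tau\subseteq B_\tau$, necessarily of size $D$, whose projected columns have least singular value at least $\eta_i/(2n^2)=n\rho/2$.

If $\mathcal E(i,S')$ occurs, then the bound on $Q_X$ gives

$$\|\Pi Ka\|\le\delta_j+\|\Pi Kv\|\le\eta_{i+1}(1+\|v\|)\le\eta_{i+1}(1+2n^{3/2})\le\rho .$$

We now apply Lemma 4.4 with $\ell=\ell_i$. Using $D\ge1$ for one half of the exponent and (8) for the other half, we obtain

$$\Pr[\mathcal E(i,S')]\le2\cdot2^{-2^iD/4}\le2\cdot2^{-2^i/8}\cdot2^{-j/32}\cdot2^{-8\omega(S')}.$$

*All critical pairs.* We have $\sum_{i\ge0}2^{-2^i/8}<4$. By the bound on the size of each level,

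$$\sum_{S'\subseteq[n]}2^{-8\omega(S')}=\prod_{f}\bigl(1+2^{-8\omega(\{f\})}\bigr)\le\exp\Bigl(\frac j2\sum_{i\ge0}2^{-6\cdot2^i}\Bigr)\le\mathrm e^{j/120}\le2^{j/64}.$$

The total probability is thus at most $8\cdot2^{-j/64}$. For $j\ge300$ this is at most $2^{-j/200}$. □

Next we pass from one subspace to all of them. Let

$$M=\lceil3000\,n\log n\,\log\log(4n)\rceil .$$

**Definition 4.6.** An $M\times n$ matrix with entries in $\{0,1\}$ is *strongly rigid* if the following holds. For every $300\le j\le n$ and every $j\times n$ matrix $K$ with orthonormal rows, it has a row $a$ with $\|K(a-v)\|>\delta_j/2$ for all $v\in\mathcal V_j$.

**Lemma 4.7.** *A uniformly random $M\times n$ matrix with entries in $\{0,1\}$ is strongly rigid with probability at least $1-2^{-n}$.*

**Proof.** Fix $j$. Divide $[-1,1]^{j\times n}$ into cubes of side at most $\delta_j/(4n^3)$. From each cube that contains a matrix with orthonormal rows, select one such matrix. The number of selected matrices is at most

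$$\lceil8n^3/\delta_j\rceil^{jn}\le2^{14jn\lambda_1\log n}.$$

If $K$ and $K'$ lie in the same cube, then all $a\in\{0,1\}^n$ and $v\in\mathcal V_j$ satisfy

$$\|(K-K')(a-v)\|\le n\cdot\frac{\delta_j}{4n^3}\cdot2n^{3/2}\le\delta_j/2.$$

So if the condition of Definition 4.6 fails for $j$, then for some selected matrix all $M$ rows lie in the event of Lemma 4.5. For one selected matrix, this has probability at most $2^{-jM/200}\le2^{-15jn\lambda_1\log n}$. Hence the condition fails for $j$ with probability at most $2^{-jn}$. Summing over $j\ge300$ completes the proof. □

We can now combine rigidity with the decomposition of Section 4.2.

**Theorem 4.8.** *Let $n\ge300$, and let $A$ be a strongly rigid matrix, so that $I(A,h)$ has $O(n\log n\log\log n)$ stations. Let $300\le j\le n$ and $h\ge n^{20\log\log(4n/j)}$. Then every $(k,m)$-formulation of $I(A,h)$ with $k\le n-j$ has*

$$m>2^{j/300}.$$

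**Proof.** Suppose that $\log m\le j/300$. We have $N=4M+2n\le n^4\le h$, so Lemma 4.1 applies. Its subspace $U$ has codimension at least $j$. Choose a matrix $K$ with $j$ orthonormal rows orthogonal to $U$.

Every row $a$ of $A$ has a decomposition $a=u+v+w$ with $Ku=0$ and $v\in\mathcal V_j$. As $\lambda_j\ge1$, it follows that

$$\|K(a-v)\|=\|Kw\|\le\sqrt n\cdot\frac{2nN^2}h\le2n^{9.5-20\lambda_j}\le\frac{2\delta_j}{\sqrt n}\le\frac{\delta_j}2 .$$

This contradicts the strong rigidity of $A$. □

The single instance with $h=\lceil n^{20\log\log(4n)}\rceil$ serves all values of $j$ at once. Its demands have $O(\log n\log\log n)$ digits. If $j$ is at least a fixed fraction of $n$, polynomial demands suffice. For models that preserve the linear relaxation, no condition on $h$ is needed.

**Corollary 4.9.** *Let $A$ be strongly rigid, $h\ge1$ and $300\le j\le n$. Let $P_h$ be the set of real vectors $x\ge0$ that satisfy (2) for $I(A,h)$. Every linear system with at most $n-j$ additional variables whose projection is $P_h$ has more than $2^{j/300}$ inequalities.*

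**Proof.** We have $P_{h'}=(h'/h)P_h$. Scaling such a system therefore gives a formulation of $I(A,h')$ of the same size, for every $h'$. Apply Theorem 4.8 with $h'$ sufficiently large. □

## 5. Comparing the formulations

Table 1 collects the bounds for two train types. On the chains of Theorem 4.8, the least number of constraints is $2^{\Theta(j)}$ for all $j\ge\max\{300,\log n\}$. In particular, a formulation of polynomial size can save only $O(\log n)$ of the $n$ variables of $\mathrm{IP}_{XY}$, and Lemma 3.1 achieves a saving of that order.

**Table 1.** Least number of constraints for a given number of additional continuous variables.

| Instances | Additional variables | Constraints |
|---|---|---|
| All ($\mathrm{IP}_{XY}$ [3]) | $n$ | at most $N+n$ |
| All (Lemma 3.1) | $n-j$ | at most $2^{j+1}N$ |
| Trees (Theorem 3.3) | at most $\varepsilon n$, for fixed $\varepsilon>0$ | polynomial |
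| Chains of Theorem 4.8 | at most $n-j$, for $j\ge300$ | more than $2^{j/300}$ |
| Chains of Theorem 4.2 | at most $N/180$ | more than $2^{N/180}$ |

The last row concerns the worst-case estimate $O(2^N)$ given for $\mathrm{IP}_X$ in [3]. No other formulation can bring this down to $2^{o(N)}$, even with $N/180$ additional continuous variables.

## 6. Summary and conclusions

We have determined the worst-case trade-off between additional continuous variables and constraints for the edge capacity problem, up to a constant in the exponent and a polynomial factor. For two types on a tree, the rerouting variables can be aggregated cheaply. On a chain of passing loops, saving even one per cent of them can require $2^{\Omega(n)}$ constraints. The obstacle is the rigidity of the incidence matrix of the routes.

The hard instances are random, and their routes are shortest paths but not unique shortest paths. They are consistent with the small constraint counts reported in [3] for the Dutch network. The bounds concern models in the edge capacities, rather than in the binary line variables that are substituted for them afterwards. It remains open whether they extend to additional variables whose integrality is essential, and whether explicit instances can attain them.
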